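\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ch}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\oo}{\mathfrak{o}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Detecting Latin sparsity patterns in generic tensor data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brooksbank, Kassabov and Wilson showed that the sparsity patterns defined by their \emph{chisels} are efficiently computable and essentially unique. We obtain detection and uniqueness, for real or complex tensors with generic entries, for a new class of patterns that includes many no chisel can detect. The class contains every Latin square of order at least $30$ and, in each fixed valence $\ell\geq3$, every connected partial Latin hypercube that satisfies a regularity condition. Our algorithm receives the tensor after arbitrary changes of basis and recovers the hidden array without being told the pattern. It needs polynomially many real-number operations in a smoothed model, and also for Latin squares with Gaussian entries.
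\end{abstract}

\maketitle

\section{Introduction}

A dense tensor $\Gamma\in\C^{d_1}\otimes\cdots\otimes\C^{d_\ell}$ may become sparse when the bases of its modes are changed. Following \cite{BKW}, up to a passage to dual spaces, we say that a decomposition $\C^{d_a}=U_{a1}\oplus\cdots\oplus U_{ak_a}$, $a\in[\ell]$, exhibits the \emph{sparsity pattern} $\Delta\subseteq\prod_a[k_a]$ if $\Gamma$ lies in
\begin{equation}\label{eq:V}
V=\bigoplus_{e\in\Delta}U_{1e_1}\otimes\cdots\otimes U_{\ell e_\ell}.
\end{equation}
The task is to find the decomposition from $\Gamma$ alone.

Brooksbank, Kassabov and Wilson solve this problem for the patterns
\[
\Delta(\ch,\delta)=\Big\{e:\sum_a\ch_{ja}\,\delta_a(e_a)=0\text{ for all }j\Big\},
\]
where the matrix $\ch$ is called a \emph{chisel} and the $\delta_a$ are lists of scalars. They show that such patterns correspond to diagonalizable derivations of $\Gamma$, which solve a linear system \cite[Theorems 5.4 and 5.5]{BKW}. They also show that the chisel $[1\ \cdots\ 1]$ detects whatever any chisel detects, and that its output is essentially unique \cite[Proposition 9.1 and Theorem 9.2]{BKW}. Our aim is to get past this universal chisel.

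\subsection*{Latin patterns}
Call a pattern \emph{Latin} if no two of its points differ in exactly one coordinate. A decomposition that exhibits a Latin pattern is a \emph{Latin decomposition} of $\Gamma$. Every pattern found by chiseling is Latin. Indeed, the entries of each $\delta_a$ are then distinct, and a mode is split only if its column of $\ch$ is nonzero.

Chisel patterns are rare among Latin patterns. A chisel pattern in $[d]^3$ consists of all points whose incidence vectors lie in some subspace of $\C^{3d}$, so it is determined by at most $3d$ of its points. There are therefore $\exp(O(d\log d))$ of them. By contrast there are $\exp((1-o(1))d^2\log d)$ \emph{Latin squares} of order $d$, that is, Latin patterns in $[d]^3$ with $d^2$ points \cite[Chapter 17]{LW}. Latin square configurations are the example used in \cite[Section 4]{BKW} to explain why general sparsity patterns are impracticable. We show that they can be detected when the entries are generic.

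\subsection*{Main results}
Fix $\ell\geq3$, and put $n=d_1\cdots d_\ell$, $d=\max_ad_a$ and $\nu_a=d/d_a$. We view a Latin pattern $\Delta\subseteq\prod_a[d_a]$ as a hypergraph. Its \emph{vertices} are the pairs $(a,i)$ with $i\in[d_a]$, and the point $e$ contains the vertices $(a,e_a)$. For $p\in\R^\Delta$, let $p(v)$ be the sum of the $p_e$ over points containing $v$, and let $p(v,v')$ be the sum over points containing both $v$ and $v'$. Put
\[
P=\{p\in\R_{>0}^\Delta: p(v)=\nu_a\text{ for every }a\text{ and every vertex }v\text{ of mode }a\}.
\]
We say that $\Delta$ is \emph{spread} if some $p\in P$ satisfies
\begin{equation}\label{eq:spread}
p(v,v')\leq(10\alpha\ell)^{-\ell}\quad\text{for all }v\neq v',\qquad\text{where }\alpha=\max_a\nu_a.
\end{equation}
All Latin hypercubes of order at least $(10\ell)^\ell$ are spread. So is every regular Latin pattern in $[d]^3$ of degree at least $30^3$, and such a pattern may have only $O(d)$ points.

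For $p\in P$ and complex numbers $\omega_e$ of modulus one, let $T(p,\omega)$ be the array with entries $\omega_e\sqrt{p_e}$ on $\Delta$ and zeros elsewhere. If $P\neq\emptyset$, every array with support $\Delta$ takes this form after its basis vectors are rescaled (Lemma~\ref{lem:scale}). Real arrays have $\omega_e=\pm1$. A \emph{$\rho$-ball} is a Euclidean ball of radius $\rho$ in the affine span of $P$ on which every coordinate is at least $\rho$. We write $g\cdot\Gamma=(g_1\otimes\cdots\otimes g_\ell)\Gamma$.

\begin{thm}\label{thm:main}
Let $\Delta$ be a Latin square of order at least $30$, or a connected spread Latin pattern. Fix any phases $\omega$. Let $\Gamma=g\cdot T(p,\omega)$, where the $g_a$ are arbitrary invertible matrices with condition numbers at most $\kappa$.
\begin{enumerate}
\item[(a)] For almost every $p\in P$ and every $\varepsilon>0$, Algorithm~\ref{alg:main}, given only $\Gamma$, $\kappa$ and a small enough tolerance, returns a change of basis $x$ with
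\begin{equation}\label{eq:goal}
\|x\cdot\Gamma-m\cdot T(p,\omega)\|\leq\varepsilon
\end{equation}
for some tuple $m$ of monomial unitary matrices.
\item[(b)] If $p$ is uniform in any $\rho$-ball, then with probability at least $1-\theta$ the algorithm achieves \eqref{eq:goal}, for all such $g$, in a number of operations polynomial in $n$, $1/\rho$, $1/\theta$, $\log\kappa$ and $\log(1/\varepsilon)$.
\item[(c)] For almost every $p\in P$, every Latin decomposition of $\Gamma$ is a coarsening of the hidden one: its summands, whatever their dimensions, are spanned by columns of the $g_a$.
\end{enumerate}
\end{thm}

An \emph{operation} is an exact arithmetic operation, comparison, exponential or logarithm of real numbers, or an eigendecomposition of a Hermitian matrix of size $n^{O(1)}$. In (b), taking $\varepsilon<\sqrt\rho/2$ and discarding small entries gives $\Delta$ exactly, up to reordering the indices.

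\begin{coro}\label{cor:gauss}
Let $S$ have independent standard real or complex Gaussian entries on any Latin square of order $d\geq30$, and zeros elsewhere. Let $\Gamma=g\cdot S$, where the $g_a$ have condition numbers at most $\kappa$. Almost surely, no chisel detects a nontrivial pattern in $\Gamma$. With probability at least $1-\theta$, Algorithm~\ref{alg:main} recovers the rescaled form of $S$, as in \eqref{eq:goal}, in a number of operations polynomial in $d$, $1/\theta$, $\log\kappa$ and $\log(1/\varepsilon)$.
\end{coro}

Theorem~\ref{thm:main} thus enlarges the class of patterns known to be computable and unique. It does not supersede \cite{BKW} on chisel patterns, where their method allows arbitrary entries and blocks of any size. Our hidden summands are one-dimensional, and the uniqueness statement is false without genericity (Example~\ref{ex:fourier}).

\subsection*{Features of the approach}
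The universal chisel computes the kernel of a matrix $N_\Gamma$. We first change bases so that all mode Gram matrices of $\Gamma$ are scalar, and then use the \emph{other} singular vectors of $N_\Gamma$. Some of these are diagonal in the hidden bases, and a single nonscalar diagonal one reveals the whole pattern. The main difficulty is to prove that some diagonal singular vector does not share its singular value with an off-diagonal one. We do so by continuing the weights $p$ to complex values, where the two spectra lie near perpendicular lines.

\subsection*{Earlier work}
Latin patterns are known in invariant theory as \emph{free supports}. Sjamaar \cite{Sj} and Franz \cite{Fr} observed that they force diagonal Gram matrices. The closest structural result is due to van den Berg, Christandl, Lysikov, Nieuwboer, Walter and Zuiddam \cite[Theorem 1.4]{NF}. They reduce the existence of a free support to a question about unitary changes of basis, and use this to construct tensors that have none. Scaling was used algorithmically to pass to unitary groups in \cite{AGLOW}, and we rely on the high-precision scaling algorithms of \cite{BFG,HNW}.

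Unitary problems are usually handled by diagonalizing the Gram matrices; see \cite{CEMQ} for a recent average-case analysis. That gives nothing here, because scaling makes these matrices scalar. Vannieuwenhoven \cite{Va} applies chiseling to Grassmann decompositions, again through the kernel of $N_\Gamma$. We know of no earlier efficient algorithm or uniqueness theorem for general Latin squares hidden by arbitrary changes of basis.

\subsection*{Outline of paper}
Section~\ref{sec:arrays} fixes notation, and Section~\ref{sec:patterns} isolates the three properties of $\Delta$ that we use. Section~\ref{sec:balance} treats scaling. Section~\ref{sec:eigen} connects Latin patterns with singular vectors. Section~\ref{sec:chisel} gives the algorithm and proves parts (a) and (b) of Theorem~\ref{thm:main}. Section~\ref{sec:unique} proves part (c).

\section{Multiarrays}\label{sec:arrays}

Implied constants depend only on $\ell$. Tensors and tuples of matrices carry the Euclidean norm, and single operators carry the operator norm. Let $\Gamma_{(a)}$ be the flattening of $\Gamma$ with $d_a$ rows. For a tuple $X=(X_1,\ldots,X_\ell)$ of operators on the modes, put
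\[
N_\Gamma X=\sum_a(I\otimes\cdots\otimes X_a\otimes\cdots\otimes I)\Gamma,
\qquad G_a(\Gamma,\Gamma')=\Gamma_{(a)}(\Gamma'_{(a)})^*.
\]
Then $N_{\Gamma'}^*\Gamma=(G_a(\Gamma,\Gamma'))_a$. The kernel of $N_\Gamma$ consists of the derivations for the universal chisel. A tuple is called traceless, unitary, and so on, if each of its members is.

A \emph{Latin space} is a space \eqref{eq:V} arising from an \emph{orthogonal} decomposition and a Latin pattern. For such a decomposition, let $\dd$ be the space of block-diagonal tuples and let $\oo$ be its orthogonal complement. Part (b) of the next lemma is the observation of \cite{Sj,Fr}.

\begin{lem}\label{lem:latin}
Let $\Gamma$ and $\Gamma'$ lie in a Latin space $V$.
\begin{enumerate}
\item[(a)] If $X\in\dd$, then $X\cdot\Gamma$ and $N_\Gamma X$ lie in $V$. If $X\in\oo$, then $N_\Gamma X\perp V$.
\item[(b)] Each $G_a(\Gamma,\Gamma')$ is block diagonal.
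\item[(c)] The operator $N_{\Gamma'}^*N_\Gamma$ preserves both $\dd$ and $\oo$.
\end{enumerate}
\end{lem}

\begin{proof}
Block-diagonal operators preserve each summand of \eqref{eq:V}. An off-diagonal block of $X_a$ changes exactly one coordinate of a point, and so moves it out of the pattern. This proves (a). It follows that $N_{\Gamma'}^*\Gamma\perp\oo$, which is (b). It also follows that $N_\Gamma X\perp N_{\Gamma'}Y$ when one of $X,Y$ is in $\dd$ and the other is in $\oo$, which is (c).
\end{proof}

\section{Admissible patterns}\label{sec:patterns}

Let $\Delta\subseteq\prod_a[d_a]$ be Latin, and let $Q=\{q\in\R^\Delta:q(v)=0\text{ for all }v\}$. The set $P$ is open in a translate of $Q$, and $p_e\leq1$ on $P$. The space $Q^\perp$ consists of the \emph{additive} functions $\hat f(e)=\sum_{v\in e}f(v)$, where $f$ is a real function on the vertices. A \emph{matching} is a set of pairwise disjoint points.

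A \emph{partition} divides the vertices of each mode into classes. It is \emph{trivial} if each mode is one class, and \emph{discrete} if all classes are singletons. A \emph{cell} is a nonempty set $\tau=\Delta\cap(C_1\times\cdots\times C_\ell)$, where the $C_a$ are classes; we call them the classes of $\tau$. Let $1_{v,\tau}$ be the indicator of the points of $\tau$ that contain $v$, and put $p(v,\tau)=\langle p,1_{v,\tau}\rangle$. The partition is \emph{equitable} for $p$ if $p(v,\tau)=p(v',\tau)$ for every cell $\tau$ and all $v,v'$ in a common class. If it is equitable for every $p\in P$, then
\begin{equation}\label{eq:additive}
1_{v,\tau}-1_{v',\tau}\text{ is additive for all such }\tau,v,v'.
\end{equation}

\begin{defn}
A Latin pattern $\Delta$ is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $P$ is nonempty;
\item[(A2)] there are nonempty matchings $M_+,M_-\subset\Delta$, with no point in common, that cover the same proper subset of the vertices;
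\item[(A3)] only the trivial and discrete partitions are equitable for every $p\in P$.
\end{enumerate}
\end{defn}

We shall prove Theorem~\ref{thm:main} for all admissible patterns. The next two results show that this covers the stated cases. The pigeonhole argument for (A2) comes from the study of regular subhypergraphs \cite{DHL,JST}.

\begin{prop}
Every Latin square of order $d\geq30$ is admissible.
\end{prop}

\begin{proof}
The constant weighting $1/d$ gives (A1).

Fix $t=\lceil d/2\rceil$ rows. A greedy choice of one point in each gives at least $\prod_{j=0}^{t-1}(d-2j)$ matchings, which cover at most $\binom dt^2$ different vertex sets. For $d=30$ these numbers are about $4.3\cdot10^{16}$ and $2.4\cdot10^{16}$. For $d=31$ they are about $1.9\cdot10^{17}$ and $9.0\cdot10^{16}$. Replacing $d$ by $d+2$ multiplies the first by $d+2$ and the second by less than $16$. Hence two distinct matchings cover the same set. Deleting their common points gives (A2).

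Suppose a partition is equitable for every $p\in P$ and is not discrete. By symmetry, two rows $v\neq v'$ lie in one class. Take a cell $\tau$ meeting row $v$. The function $\phi=1_{v,\tau}-1_{v',\tau}$ is additive, and has sum zero by equitability for the constant weighting. So $\phi(i,j,k)=f_1(i)+f_2(j)+f_3(k)$, where each $f_a$ has sum zero. Summing over a column or a symbol shows that $|f_2|,|f_3|\leq1/d$. Thus $\phi$ varies by at most $4/d<1$ on row $v$, and so $\tau$ contains that entire row. All columns therefore lie in one class, as do all symbols. The same argument, applied to two columns, puts all rows in one class.
\end{proof}

\begin{prop}
Every connected spread Latin pattern is admissible.
\end{prop}

\begin{proof}
Fix $p$ as in \eqref{eq:spread}, which gives (A1), and put $r=(10\alpha\ell)^\ell$. Summing \eqref{eq:spread} over the vertices $v'$ of one mode shows that $d\geq r$.

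For (A2), let $t=\lceil d/(2\alpha\ell)\rceil<d$. The total weight of $\Delta$ is $d$, and the points meeting a given point have weight at most $\alpha\ell$. Hence the sum of $p_{e_1}\cdots p_{e_t}$ over ordered matchings of size $t$ is at least $(d/2)^t$. Each term is at most $r^{-t}$, so there are at least $(rd/2)^t/t!\geq(r/2)^t$ matchings of size $t$. They cover at most $\binom dt^\ell\leq(6\alpha\ell)^{\ell t}<(r/2)^t$ different sets, and we conclude as before.

For (A3), take a partition that is equitable for all of $P$. For a cell $\tau$, let $w_\tau$ be its $p$-weight and let $s_\tau$ be the size of its largest class. Let $F_\tau$ be the space of restrictions to $\tau$ of additive functions. If $v$ lies in a class $C$ of $\tau$, then $p(v,\tau)=w_\tau/|C|>0$. Consequently
\begin{equation}\label{eq:cells}
\dim F_\tau\geq s_\tau,\qquad w_\tau\leq\alpha|C|,\qquad |C|\leq\sum_{\tau'\text{ having class }C}w_{\tau'}.
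\end{equation}
Averaging \eqref{eq:additive} over $v'\in C$ shows that $1_{v,\tau}-1_\tau/|C|$ is additive. This gives an interpolation property.
\begin{itemize}
\item[($*$)] Given $\phi_\tau\in F_\tau$ for every cell $\tau$, there is an $f$ such that $\hat f-\phi_\tau$ is constant on each $\tau$.
\end{itemize}

Let $\Lambda_\tau$ be the space of functions $f$ on the union of the classes of $\tau$ for which $\hat f$ vanishes on $\tau$. Normalize the functions $1_{v,\tau}$, for $v$ in these classes, in $L^2(p)$. Their Gram matrix is $I+A$, where $A$ has zero diagonal, and its nullity is $\dim\Lambda_\tau$. If $p_\tau$ is the restriction of $p$ to $\tau$, then $0\leq A_{vv'}\leq p_\tau(v,v')s_\tau/w_\tau$. Therefore
\[
\dim\Lambda_\tau\leq\tr A^2\leq\frac{s_\tau^2}{rw_\tau^2}\sum_{v\neq v'}p_\tau(v,v')\leq\frac{\ell^2s_\tau^2}{rw_\tau}.
\]
Call $\tau$ \emph{heavy} if $w_\tau\geq s_\tau/(4\ell)$. For a class $C$ of $\tau$, let $R_{\tau,C}$ consist of the restrictions to $C$ of those $f$ for which $\hat f$ is constant on $\tau$. That constant can be absorbed into another class, so $\dim R_{\tau,C}\leq\dim\Lambda_\tau$. Since $r>64\alpha\ell^5$, every heavy cell satisfies
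\begin{equation}\label{eq:heavy}
1\leq\dim R_{\tau,C}\leq\frac{16\ell^4w_\tau}{r}<\frac{|C|}{4\ell}.
\end{equation}
In particular, heavy cells have no singleton classes.

Two heavy cells $\tau\neq\tau'$ cannot share a class $C$. If they did, take any $y\in\R^C$, extended by zero. By ($*$) there is an $f$ with $\hat f-\hat y$ constant on $\tau$ and $\hat f$ constant on $\tau'$. Then $y\in R_{\tau,C}+R_{\tau',C}$, so this sum is all of $\R^C$, contrary to \eqref{eq:heavy}.

Now let $\mathcal L$ be the set of cells that have $s_\tau\geq2$ and are not heavy. Suppose that $\sigma=\sum_{\tau\in\mathcal L}s_\tau$ is positive. Take the functions $f$ with $\hat f$ constant on each heavy cell, and restrict them to the union of the nonsingleton classes of cells in $\mathcal L$. By ($*$), the resulting space maps onto $\bigoplus_{\tau\in\mathcal L}F_\tau/\R1_\tau$, so its dimension is at least $\sigma/2$. We bound this dimension class by class. By \eqref{eq:heavy}, the classes that also belong to a heavy cell contribute less than $\sigma/4$ in total. The remaining classes belong only to cells in $\mathcal L$. By \eqref{eq:cells}, their total size is at most $\ell\sum_{\tau\in\mathcal L}w_\tau<\sigma/4$. This contradiction shows that $\mathcal L$ is empty.

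Thus every nonsingleton class belongs to exactly one cell, and that cell is heavy. If the partition is not discrete, there is a heavy cell $\tau$, and no point outside $\tau$ meets any of its classes. As $\Delta$ is connected, the partition is trivial.
\end{proof}

From now on $\Delta$ is admissible, and $q=1_{M_+}-1_{M_-}\in Q$ comes from (A2). Each of $M_\pm$ has at least two points, so $\|q\|\geq2$ and $d_a\geq2$ for all $a$. A \emph{$\rho$-segment} is a family $p+zq$, $-\rho/2\leq z\leq\rho/2$, where $p\in P$ has all coordinates at least $\rho$.

\begin{lem}\label{lem:segments}
Suppose a Borel subset of $P$ meets every $\rho$-segment in a set of parameters $z$ of measure at most $\mu$. Then it occupies a fraction at most $n^2\mu/\rho$ of every $\rho$-ball.
\end{lem}

\begin{proof}
Every chord of the ball parallel to $q$ lies in the $\rho$-segment with the same midpoint. The set therefore meets the chord in length at most $\sqrt n\,\mu$. The volume of the ball is at least $2\rho/n$ times that of a central section, because the ball contains the double cone over that section. Now apply Fubini's theorem.
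\end{proof}

\section{Balancing}\label{sec:balance}

A tensor $T$ is \emph{balanced} if $G_a(T,T)=\nu_aI$ for all $a$. Such a tensor has $\|T\|^2=d$. By Lemma~\ref{lem:latin}(b), every $T(p,\omega)$ is balanced. The following two lemmas are standard facts about scaling, in the forms that we need.

\begin{lem}\label{lem:scale}
The map $(p,f)\mapsto\log p-f$ is a diffeomorphism $P\times Q^\perp\to\R^\Delta$. Its Jacobian has absolute value $\det(J^\top\diag(1/p)J)$, where the columns of $J$ form an orthonormal basis of $Q$. Hence every array with support $\Delta$ equals $D\cdot T(p,\omega)$ for a tuple $D$ of positive diagonal matrices.
\end{lem}

\begin{proof}
Let $y\in\R^\Delta$. The strictly convex function $\sum_ep_e(\log p_e-1-y_e)$ has a unique minimum on the closure of $P$. Its inward slope at the boundary is $-\infty$, so the minimum lies in $P$. It is the unique $p\in P$ with $\log p-y\in Q^\perp$. The derivative of the map is block triangular with respect to $Q\oplus Q^\perp$, which gives the Jacobian. For an array $S$, take $y_e=\log|S_e|^2$ and let $\omega_e$ be the phase of $S_e$.
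\end{proof}

In particular, parts (a) and (c) of Theorem~\ref{thm:main} apply to almost every real, and almost every complex, array on $\Delta$. Put $\GG=\prod_a\mathrm{SL}_{d_a}(\C)$.

\begin{lem}\label{lem:polar}
Let $T$ be balanced, and let $g=k\exp(Y)$ be the polar decomposition of $g\in\GG$. Then $\|g\cdot T-k\cdot T\|^2\leq\|g\cdot T\|^2-\|T\|^2$.
\end{lem}

\begin{proof}
The tuple $Y$ is Hermitian and traceless. Since $\exp(A)\succeq I+A$ for Hermitian $A$,
\[
\langle\exp(Y)\cdot T,T\rangle\geq\|T\|^2+\langle N_TY,T\rangle=\|T\|^2+\sum_a\nu_a\tr Y_a=\|T\|^2.
\]
Now expand $\|\exp(Y)\cdot T-T\|^2$.
\end{proof}

\begin{prop}\label{prop:balance}
Let $\Gamma=g\cdot T$, where $T$ is balanced and the $g_a$ have condition numbers at most $\kappa$. In a number of operations polynomial in $n$, $\log\kappa$ and $\log(1/\eta)$, one can find an invertible tuple $h$ such that $\|h\cdot\Gamma\|^2=d$ and $\|h\cdot\Gamma-k\cdot T\|\leq\eta$ for some unitary tuple $k$.
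\end{prop}

\begin{proof}
We use \cite[Theorem 1.8]{HNW}, which says the following for our action. Given $R\geq2$ and $0<\xi<1$, one can minimize $\log\|h\cdot\Gamma\|^2$ to within $\xi$, over those $h\in\GG$ with $\|\log(h^*h)\|\leq R$, in $O(R\log(R/\xi))$ Newton steps. Each step takes $n^{O(1)}$ operations.

Write $\Gamma=c\,g_0\cdot T$ with $c\in\C$ and $g_0\in\GG$. For $R=2+2\sqrt{\ell d}\log\kappa$, the point $g_0^{-1}$ is feasible. Hence the output satisfies $\|hg_0\cdot T\|^2\leq\exp(\xi)d$. By Lemma~\ref{lem:polar}, $hg_0\cdot T$ is within $O(\sqrt{\xi d})$ of a unitary translate of $T$. Take $\xi$ to be a small multiple of $\eta^2/d$, rescale $h$, and absorb the phase of $c$ into $k$.
\end{proof}

\section{Eigenderivations}\label{sec:eigen}

An \emph{eigenderivation} of $\Gamma$ is an eigenvector of $L_\Gamma=N_\Gamma^*N_\Gamma$, that is, a right singular vector of $N_\Gamma$. The derivations of \cite{BKW} are those with eigenvalue zero. This section gives counterparts of their Theorems 5.4 and 5.5 that use the whole spectrum.

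\subsection{Latin patterns produce eigenderivations}
Let $T=T(p,\omega)$, and take $\dd$ and $\oo$ for the decomposition into coordinate lines. By Lemma~\ref{lem:latin}(c), $L_T$ preserves $\dd$ and $\oo$. It preserves the scalar tuples because $T$ is balanced. It therefore preserves the space $\dd_0$ of traceless diagonal tuples. Define
\[
\sep(T)=\max_\lambda\min_\mu|\lambda-\mu|,
\]
where $\lambda$ and $\mu$ range over the eigenvalues of $L_T$ on $\dd_0$ and on $\oo$, respectively. If $\sep(T)>0$, some eigenspace of $L_T$ on traceless tuples consists entirely of diagonal tuples.

\begin{thm}\label{thm:sep}
Fix $\omega$ and $0<\gamma<1$. If $p$ is uniform in a $\rho$-ball, then
\[
\Pr[\sep(T(p,\omega))<\gamma]\leq\frac{n^{O(1)}}{\rho\log(1/\gamma)}.
\]
\end{thm}

\begin{proof}
Fix a $\rho$-segment $p+zq$, and let $Z$ be the set of its parameters at which $\sep<\gamma$. By Lemma~\ref{lem:segments}, it suffices to show that $|Z|\leq n^{O(1)}/\log(1/\gamma)$.

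The principal square roots $t_e(z)=\sqrt{p_e+zq_e}$ are holomorphic in the upper half-plane and extend continuously to its closure. Let $N_e$ be the operator $N$ of the standard basis tensor at $e$, and put
\[
L(z)=\sum_{e,f\in\Delta}t_e(z)t_f(z)\,\omega_e\overline{\omega_f}\,N_f^*N_e.
\]
On the segment this is $L_{T(p+zq,\omega)}$. Every term preserves $\dd$ and $\oo$, by Lemma~\ref{lem:latin}(c).

\emph{The diagonal part.} Only the terms with $e=f$ act nontrivially on $\dd$. In the basis indexed by vertices,
\[
L(z)|_\dd=L(0)|_\dd+zA,\qquad A_{vv'}=q(v,v').
\]
The matrix $A$ is symmetric and integral, has zero diagonal, and kills the scalar tuples. So $L(z)$ preserves $\dd_0$. Take $e\in M_+$ and $f\in M_-$ with a common vertex $v$, and a vertex $v'$ of $e$ that is not in $f$. Then $A_{vv'}=1$. It follows that $\tr(A|_{\dd_0})^2\geq2$.

\emph{The off-diagonal part.} On $\oo$, the operator $N_e^*N_e$ multiplies each $X_a$ on the right by the projection onto coordinate $e_a$. Since $q\in Q$, the terms with $e=f$ add up to the operator $(X_a)_a\mapsto(\nu_aX_a)_a$, which does not depend on $z$. The image of $N_e$ is supported within Hamming distance one of $e$. As $\ell\geq3$, we get $N_f^*N_e=0$ for distinct points $e,f$ of one matching.

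Let $z=iH$ with $H\geq1$. Up to an error $O(H^{-1/2})$, the ratio $t_e(z)/\sqrt z$ is $1$ on $M_+$, is $-i$ on $M_-$, and is $0$ elsewhere. Therefore $L(iH)|_\oo/(iH)$ is within $n^{O(1)}H^{-1/2}$ of
\[
-i\sum_{e\in M_+,\,f\in M_-}\big(\omega_e\overline{\omega_f}\,N_f^*N_e+\omega_f\overline{\omega_e}\,N_e^*N_f\big)\big|_\oo.
\]
This operator is skew-Hermitian, whereas $A$ is Hermitian.

\emph{Separation at one complex point.} We can now choose $H=n^{O(1)}$, with $H\geq2n$, so that two things hold. First, every eigenvalue of $L(iH)|_\oo/(iH)$ has real part of modulus at most $1/(2n)$, since it lies in the numerical range. Second, $\re\tr(L(iH)|_{\dd_0}/(iH))^2\geq1$. As $\dim\dd_0\leq n$, the operator $L(iH)|_{\dd_0}/(iH)$ has an eigenvalue $\lambda$ with $(\re\lambda)^2\geq\re(\lambda^2)\geq1/n$. Hence some eigenvalue of $L(iH)|_{\dd_0}$ is at distance at least $H/(2n)\geq1$ from the spectrum of $L(iH)|_\oo$.

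\emph{Return to the segment.} Let $\chi_z$ be the characteristic polynomial of $L(z)|_\oo$, and put $F(z)=\chi_z(L(z)|_{\dd_0})$. This matrix function is holomorphic in the half-plane and continuous on its closure. We have just shown that $F(iH)$ has spectral radius at least one. Choose $M=n^{O(1)}$ such that
\[
(1+2\|L(z)\|)^{\dim\oo}\leq|2(z+i)|^M
\]
on the closed half-plane. Then $\Phi(z)=\log\|F(z)\|-M\log|2(z+i)|$ is subharmonic and nonpositive. For $z\in Z$, the matrix $F(z)$ is Hermitian with eigenvalues $\prod_\mu(\lambda-\mu)$, and each of these products has a factor of modulus below $\gamma$. So $\Phi\leq\log\gamma$ on $Z$. Since $Z\subseteq[-1,1]$, the Poisson inequality gives
\[
-M\log(2H+2)\leq\Phi(iH)\leq\frac1\pi\int_\R\frac{H\,\Phi(x)}{x^2+H^2}\,dx\leq\frac{|Z|\log\gamma}{2\pi H}.
\]
This is the required bound on $|Z|$.
\end{proof}

\subsection{Eigenderivations reveal Latin patterns}
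One diagonal eigenderivation need not distinguish all the coordinates. Algorithm~\ref{alg:refine} supplies the rest. It is a linear-algebraic form of colour refinement for graphs. To \emph{split} a space at a gap between consecutive eigenvalues of a Hermitian operator, we take an ordered orthonormal eigenbasis and form the spans of the vectors above and below the gap. Ties are resolved arbitrarily.

\begin{algorithm}
\caption{(refinement)}\label{alg:refine}
\begin{algorithmic}[1]
\Require a tensor $B$, and a Hermitian operator $X$ on one mode.
\State Start with one summand in each mode. Split the mode of $X$ at a widest gap of $X$.
\While{some summand has dimension greater than one}
\State For every tuple $E$ of orthogonal projections onto current summands, and every $a$, restrict $G_a(E\cdot B,E\cdot B)$ to the image of $E_a$.
\State Find a widest gap among all these operators, and split its summand there.
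\EndWhile
\State \Return any unitary tuple $u$ that carries the summands to the coordinate lines.
\end{algorithmic}
\end{algorithm}

There are fewer than $n$ splits, and at most $n$ tuples $E$ at each, so the cost is $n^{O(1)}$ operations. The accuracy is governed by
\[
\beta(p)=\min_\pi\ \max_{\tau,v,v'}|p(v,\tau)-p(v',\tau)|.
\]
Here $\pi$ runs over the partitions that are neither trivial nor discrete, $\tau$ over the cells of $\pi$, and $v,v'$ over pairs in a common class.

\begin{lem}\label{lem:beta}
If $p$ is uniform in a $\rho$-ball, then $\Pr[\beta(p)<\gamma]\leq2^{n^{O(1)}}\gamma/\rho$.
\end{lem}

\begin{proof}
Consider the linear forms with coefficients in $\{0,\pm1\}$ that do not vanish identically on $P$. There are at most $3^n$ of them. By (A3), $\beta(p)$ is at least the smallest modulus of such a form at $p$. The affine span of $P$ is defined by integer equations with coefficients at most $d$. By Cramer's rule, each form either has gradient along $Q$ of norm at least $2^{-n^{O(1)}}$, or is constant on $P$ with modulus at least $2^{-n^{O(1)}}$. A slab of width $t$ occupies a fraction at most $nt/\rho$ of the ball. A union bound finishes the proof.
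\end{proof}

\begin{thm}\label{thm:refine}
Let $T=T(p,\omega)$ and $\beta(p)\geq\gamma$, where $0<\gamma\leq1$. Let $X_0$ be a real diagonal matrix with two diagonal entries at least $\gamma$ apart. There is a $K=(n/\gamma)^{O(n)}$ with the following property. If $\|B-T\|\leq\eta$ and $\|X-X_0\|\leq\eta$, then every possible output of Algorithm~\ref{alg:refine} on $(B,X)$ is within $K\eta$ of a monomial unitary tuple.
\end{thm}

\begin{proof}
We may assume $\eta\leq(\gamma/n)^{Cn}$ for a large constant $C$, since otherwise the claim holds trivially for a suitable $K$. We use the theorems of Weyl and Davis--Kahan. A Hermitian perturbation of norm $\xi$ moves each ordered eigenvalue by at most $\xi$. It moves the spectral projection above a gap of width $w>2\xi$ by at most $2\xi/w$.

The matrix $X_0$ has a gap of width at least $\gamma/d$. So after Line 1 the current projections are within $O(d\eta/\gamma)$ of the coordinate projections of a nontrivial partition.

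Suppose that at some stage they are within $\xi$ of those of a nontrivial partition $\pi$, where $\eta\leq\xi\leq c_0\gamma/d^2$ for a small constant $c_0$. Corresponding projections then have equal rank, so the loop continues exactly when $\pi$ is not discrete. Each matrix in Line 3 is within $O(d\xi)$ of its counterpart for $T$ and $\pi$. That counterpart is diagonal, with entries $p(v,\tau)$, or is zero. Both matrices are positive semidefinite and vanish off the relevant summand. Hence the eigenvalues of their restrictions are their leading eigenvalues.

Since $\beta(p)\geq\gamma$, some counterpart has a gap of width at least $\gamma/d$ on its class. The gap chosen in Line 4 therefore corresponds to a gap of width at least $\gamma/d-O(d\xi)\geq\gamma/(2d)$ in a diagonal matrix. The new projections are thus within $O(d^2\xi/\gamma)$ of those of a finer partition.

There are fewer than $n$ splits, so the assumption on $\eta$ keeps $\xi$ in the required range throughout. At the end the projections are within $(n/\gamma)^{O(n)}\eta$ of the projections onto the coordinate lines, and the result follows.
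\end{proof}

\section{Spectral chiseling}\label{sec:chisel}

\subsection{The algorithm}
We do not know which eigenderivations are diagonal in the hidden bases, so we try a whole eigenbasis and score the results. The \emph{defect} of an array $B$ is the maximum of $\min(|B_e|,|B_f|)$ over positions $e,f$ that differ in exactly one coordinate. It is at most the distance from $B$ to any array with Latin support. Conversely, if $B$ has defect $\xi$, deleting its entries of modulus at most $\xi$ leaves a Latin support and moves $B$ by at most $\sqrt n\,\xi$.

\begin{algorithm}
\caption{(spectral chiseling)}\label{alg:main}
\begin{algorithmic}[1]
\Require a tensor $\Gamma$, a bound $\kappa$, and a tolerance $\eta$.
\State Compute $B=h\cdot\Gamma$ as in Proposition~\ref{prop:balance}.
\State Compute an orthonormal basis of right singular vectors for the restriction of $N_B$ to traceless tuples.
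\For{each tuple $Y$ in this basis}
\State Among the matrices $(Y_a+Y_a^*)/2$ and $(Y_a-Y_a^*)/(2i)$, let $X$ have the largest Frobenius norm.
\State Run Algorithm~\ref{alg:refine} on $(B,X)$ to obtain a candidate $u$.
\EndFor
\State \Return $x=uh$, where $u$ is a candidate for which $u\cdot B$ has least defect.
\end{algorithmic}
\end{algorithm}

\noindent\emph{Discussion:} Everything after Line 1 takes $n^{O(1)}$ operations. The results of Section~\ref{sec:eigen} will show that one candidate is correct. We must also show that no incorrect candidate can score as well.

\subsection{Ruling out false candidates}
Let $W=W(p,\omega)$ be the derivative of $T(p+zq,\omega)$ at $z=0$, so that $W_e=\omega_eq_e/(2\sqrt{p_e})$. It has two useful properties. First, $G_a(W,T)$ is diagonal with entries $q(v)/2=0$, so
\begin{equation}\label{eq:perp}
W\perp\operatorname{im}N_T.
\end{equation}
Second, by (A2) there is a mode $a_0$ for which the diagonal matrix $G_{a_0}(W,W)$ has one diagonal entry equal to $0$ and another at least $1/4$.

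Call $p$ \emph{$(\eta,c)$-rigid} if every Latin space within distance $\eta$ of $T$ is within distance $c$ of $W$. All orthogonal decompositions are allowed here, with summands of any dimensions.

\begin{prop}\label{prop:rigid}
Fix $\omega$ and $\eta,c>0$. If $p$ is uniform in a $\rho$-ball, the probability that it is not $(\eta,c)$-rigid is at most $2^{n^{O(1)}}\eta/(\rho c)^2$.
\end{prop}

\begin{proof}
We use two facts about a real algebraic set that is contained in the unit ball of $\R^j$ and defined by a polynomial of bounded degree. It has at most $2^{j^{O(1)}}$ connected components \cite{Mi}. Any two points of a component are joined within it by a path of length at most $2^{j^{O(1)}}$ \cite{DK}; see also \cite{BR}.

Fix a $\rho$-segment $p+zq$, and write $t$ and $w$ for the values of $T$ and $W$ at $z$. Every Latin space is a unitary translate of one spanned by standard basis tensors, and there are at most $2^n$ of the latter. Fix one of them, $V_0$, with its space $\oo$, and let $\Pi$ be the projection onto $V_0^\perp$. Consider the set of $(z,t,w,k,R)$, with $z$ on the segment and $k$ unitary, such that
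\[
\Pi(k\cdot t)=\eta R,\qquad\|R\|\leq1,\qquad\|\Pi(k\cdot w)\|\geq c.
\]
We make this set algebraic by adding real variables $y_e$ with
\[
y_e^4=p_e+zq_e,\qquad t_e=\omega_ey_e^2,\qquad2w_e\overline{t_e}=q_e\qquad(e\in\Delta),
\]
and a squared slack variable for each inequality. The result is the zero set of one sum of squares of bounded degree in $n^{O(1)}$ variables. It lies in a ball of radius $n^{O(1)}\rho^{-1/2}$. So it has at most $2^{n^{O(1)}}$ components, each of path diameter at most $2^{n^{O(1)}}\rho^{-1/2}$.

Take a path in this set, parametrized by arc length, and put $Y_a=\dot k_ak_a^{-1}$. Almost everywhere on the path,
\[
\eta\dot R=\Pi N_{k\cdot t}Y+\dot z\,\Pi(k\cdot w).
\]
Write $k\cdot t=S+\eta R$ with $S\in V_0$, and let $Y_\oo$ be the component of $Y$ in $\oo$. Lemma~\ref{lem:latin}(a) gives $\Pi N_SY=N_SY_\oo$. Hence
\[
\Pi N_{k\cdot t}Y=N_{k\cdot t}Y_\oo+O(\eta\|Y\|).
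\]
By \eqref{eq:perp}, $k\cdot w$ is orthogonal to $N_{k\cdot t}Y_\oo$. Taking inner products with $k\cdot w$, we obtain
\[
c^2|\dot z|\leq\|\Pi(k\cdot w)\|^2|\dot z|=O\big(\eta\|w\|(\|\dot R\|+\|Y\|)\big)=O(\eta\sqrt{n/\rho}).
\]
So on each component, $z$ ranges over an interval of length at most $2^{n^{O(1)}}\eta/(\rho c^2)$. Sum over the components and over $V_0$, and apply Lemma~\ref{lem:segments}.
\end{proof}

\subsection{Correctness and cost}

\begin{thm}\label{thm:correct}
Let $T=T(p,\omega)$ and $\Gamma=g\cdot T$, where the $g_a$ have condition numbers at most $\kappa$ and all $p_e\geq\rho$. Suppose that $\sep(T)\geq\gamma$ and $\beta(p)\geq\gamma$, where $0<\gamma\leq1/(2n)$. There is a $K=(n/\gamma)^{O(n)}$ such that, if $p$ is $(K^4\eta,c)$-rigid, then Algorithm~\ref{alg:main} achieves \eqref{eq:goal} with $\varepsilon=K^7(\eta+c/\sqrt\rho)$.
\end{thm}

\begin{proof}
Take $K$ from Theorem~\ref{thm:refine}, enlarged to absorb the factors $n^{O(1)}/\gamma$ below. We may assume $K^6\eta\leq1$, since otherwise the claim is trivial. The steps after Line 1 commute with unitary changes of basis, so we may also assume $\|B-T\|\leq\eta$.

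Let $\lambda$ attain the maximum in the definition of $\sep(T)$. The compressions of $L_B$ and $L_T$ to traceless tuples differ by at most $\xi=n^{O(1)}\eta$. So some $Y$ in the basis of Line 2 has eigenvalue within $\xi$ of $\lambda$, and $\|(L_T-\lambda)Y\|\leq2\xi$. The off-diagonal part of $Y$ therefore has norm at most $2\xi/\gamma\leq K\eta$.

The matrix $X$ chosen from $Y$ has Frobenius norm at least $1/\sqrt{2\ell}$. Its diagonal part $X_0$ is real and traceless, is within $K\eta$ of $X$, and has Frobenius norm at least $1/(2\sqrt\ell)$. So two diagonal entries of $X_0$ differ by at least $1/(2\sqrt{\ell d})\geq\gamma$. By Theorem~\ref{thm:refine}, the resulting candidate is within $K^2\eta$ of a monomial unitary tuple. The defect that it produces is at most $K^3\eta$.

Now let $u$ be the candidate that the algorithm selects. Then $u\cdot B$ also has defect at most $K^3\eta$. So $T$ is within $K^4\eta$ of a Latin space $V$ whose decomposition consists of the lines that $u$ carries to the coordinate lines. By rigidity, $W$ is within $c$ of $V$. Let $T'$ and $W'$ be the projections of $T$ and $W$ to $V$, and put $X'=G_{a_0}(W',W')$. Then
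\[
\|X'-G_{a_0}(W,W)\|\leq2c\|W\|\leq c\sqrt{n/\rho}.
\]

Consider a run of Algorithm~\ref{alg:refine} on $(T',X')$. By Lemma~\ref{lem:latin} and induction, every matrix that occurs is diagonal with respect to the lines of $V$, and every split can be made along those lines. Thus $u$ is a possible output of this run. Apply Theorem~\ref{thm:refine} again, with $X_0=G_{a_0}(W,W)$. It shows that $u$ is within $K(K^4\eta+c\sqrt{n/\rho})$ of a monomial unitary tuple $m$. Since $x\cdot\Gamma=u\cdot B$, the bound follows.
\end{proof}

For fixed $\omega$, call $p$ \emph{generic} if $\sep(T)>0$, if $\beta(p)>0$, and if for every $c>0$ it is $(\eta,c)$-rigid for some $\eta>0$. The set $P$ is a countable union of $\rho$-balls, with varying $\rho$. By Theorem~\ref{thm:sep}, Lemma~\ref{lem:beta} and Proposition~\ref{prop:rigid}, almost every $p$ is generic.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
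For generic $p$, part (a) follows from Theorem~\ref{thm:correct} by choosing first $c$ and then $\eta$ small enough.

For (b), Theorem~\ref{thm:sep} and Lemma~\ref{lem:beta} provide a $\gamma$ with $\log(1/\gamma)=n^{O(1)}/(\rho\theta)$ such that $\sep(T)\geq\gamma$ and $\beta(p)\geq\gamma$ with probability at least $1-\theta/2$. Put $c=\varepsilon\sqrt\rho/(2K^7)$. Choose $\eta\leq\varepsilon/(2K^7)$ so that the bound of Proposition~\ref{prop:rigid} for $(K^4\eta,c)$ is at most $\theta/2$. This can be done with $\log(1/\eta)$ polynomial in $n$, $1/\rho$, $1/\theta$ and $\log(1/\varepsilon)$. Now apply Theorem~\ref{thm:correct} and Proposition~\ref{prop:balance}. None of the conditions imposed on $p$ involves $g$.
\end{proof}

\subsection{Gaussian entries}

\begin{proof}[Proof of the recovery statement in Corollary~\ref{cor:gauss}]
Put $y_e=\log|S_e|^2$. The phases $\omega$ are independent of $y$, and we condition on them. Choose $b=(d/\theta)^{O(1)}$, with $b\geq d$, so that the event $\Omega$ that all $|y_e|\leq\log b$ has probability at least $1-\theta$.

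Write $y=\log p-f$ as in Lemma~\ref{lem:scale}, and write $f(e)=\bar f+\sum_af_a(e_a)$, where each $f_a$ has mean zero. On $\Omega$ we have $f\leq\log b$, because $p\leq1$. Averaging over the points through a vertex gives $\bar f+f_a\leq\log b$, and hence $\bar f\leq\log b$. Each row of $p$ is a probability vector, with entropy at most $\log d$. Therefore
\[
\bar f=\frac1d\sum_ep_ef(e)=\frac1d\sum_ep_e(\log p_e-y_e)\geq-2\log b,
\]
and so $f_a\leq3\log b$. Every vertex lies in a point with $p_e\geq1/d$, where $f(e)\geq-2\log b$. This gives $f_a\geq-9\log b$. Consequently, on $\Omega$ we have $p_e\geq b^{-30}$ for all $e$, and the diagonal matrices of Lemma~\ref{lem:scale} have condition numbers at most $b^6$.

Put $\rho=b^{-31}/(4n)$. Run the algorithm with the bound $\kappa b^6$ and the tolerance from the proof of Theorem~\ref{thm:main}(b). Let $Z\subset P$ be the set on which the conditions in that proof fail. It occupies a fraction at most $\theta$ of every $\rho$-ball.

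By Lemma~\ref{lem:scale}, the density $\psi(p,f)$ of $(p,f)$ is proportional to
\[
\det(J^\top\diag(1/p)J)\prod_e\exp\big(\zeta(y_e-\exp y_e)\big),
\]
where $\zeta=1/2$ for real entries and $\zeta=1$ for complex entries. Let $(p,f)\in\Omega$, and let $p'\in P$ be within $\rho$ of $p$. Then $p'_e/p_e=1+O(1/(nb))$. Since determinants are monotone on positive definite matrices, $\psi(p,f)\leq C\psi(p',f)$ for an absolute constant $C$. Moreover, the ball $D(p')$ of radius $\rho$ about $p'$ is a $\rho$-ball. Average over $p'$ and exchange the integrals to get
\[
\Pr[\Omega\text{ and }p\in Z]\leq C\iint\psi(p',f)\,\frac{\operatorname{vol}(Z\cap D(p'))}{\operatorname{vol}D(p')}\,dp'\,df\leq C\theta,
\]
where $p'$ runs over the centres of $\rho$-balls. Finally, replace $\theta$ by $\theta/(C+1)$.
\end{proof}

\section{Uniqueness}\label{sec:unique}

Uniqueness in \cite{BKW} rests on conjugacy theorems in the Lie algebra of derivations. For a generic tensor on a Latin square, derivations give no decomposition at all, so we use rigidity instead. Step 3 below refines, for balanced tensors, the reduction in \cite[Theorem 1.4]{NF} by keeping track of the decomposition. Its tangent space argument is Richardson's \cite{Ri}.

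\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $p$ be generic. We may assume that $\Gamma=T$. We must show that every summand of a Latin decomposition of $T$ is a coordinate subspace.

\emph{Step 1: orthogonal decompositions.} Let $V$ be a Latin space containing $T$. Since $p$ is generic, $V$ also contains $W$. In mode $a$, the diagonal matrices that preserve all the summands form a unital algebra $\mathcal A_a$. So there is a partition $\pi$ such that each $\mathcal A_a$ consists of the diagonal matrices that are constant on classes.

By Lemma~\ref{lem:latin}(b), the nonscalar matrix $G_{a_0}(W,W)$ lies in $\mathcal A_{a_0}$. Hence $\pi$ is not trivial. Let $E$ be the tuple of projections onto the classes of a cell $\tau$. Then $E\cdot T$ lies in $V$ and is supported in $\Delta$, so $G_a(E\cdot T,E\cdot T)\in\mathcal A_a$. The diagonal entries of this matrix are the $p(v,\tau)$, so $\pi$ is equitable for $p$. As $\beta(p)>0$, the partition is discrete. Thus the summands are preserved by all diagonal matrices, and they are coordinate subspaces.

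\emph{Step 2: every $s\in\GG$ that fixes $T$ is monomial.} Let $s=k\exp(Y)$ be its polar decomposition. Lemma~\ref{lem:polar} gives $k\cdot T=T$, and hence $\exp(Y)\cdot T=T$. As $Y$ is Hermitian, $N_TY=0$. So in the eigenspace decomposition of $Y$, the tensor $T$ is supported on blocks whose eigenvalues sum to zero, as in \cite[Theorem 5.5]{BKW}. This is an orthogonal Latin decomposition, so $Y$ is diagonal by Step 1. The images under $k$ of the coordinate lines also form an orthogonal Latin decomposition of $T$. So $k$ is monomial by Step 1.

\emph{Step 3: arbitrary decompositions.} Given a Latin decomposition of $T$, choose $g\in\GG$ that carries it to an orthogonal one. Let $V\ni g\cdot T$ be the resulting Latin space, and let $\HH\leq\GG$ be its block-diagonal subgroup. By Lemma~\ref{lem:polar}, $T$ has minimal norm in $\GG\cdot T$. An orbit that contains a vector of minimal norm is closed \cite{KN}. Hence $Z=(\GG\cdot T)\cap V$ is a closed algebraic set.

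For $S\in Z$, the Zariski tangent space of $Z$ at $S$ lies in
\[
N_S(\operatorname{Lie}\GG)\cap V=N_S(\operatorname{Lie}\HH),
\]
where the equality follows from Lemma~\ref{lem:latin}(a). So $\dim_SZ\leq\dim(\HH\cdot S)$. A boundary point $S$ of the orbit $\HH g\cdot T$ would satisfy $\dim(\HH\cdot S)<\dim(\HH g\cdot T)\leq\dim_SZ$. This orbit is therefore closed, and it contains a vector $S=hg\cdot T$ of minimal norm.

The tuple $(G_a(S,S))_a$ is block diagonal by Lemma~\ref{lem:latin}(b). By minimality it is orthogonal to all traceless Hermitian block-diagonal tuples, so it is scalar. Thus $S$ is a multiple of a balanced tensor, and Lemma~\ref{lem:polar} gives $\|S\|\leq\|T\|$. The same lemma, applied to $T$, now gives $S=k\cdot T$ for a unitary $k\in\GG$.

The element $s=k^{-1}hg$ fixes $T$ and carries the given decomposition to an orthogonal Latin decomposition of $T$. The latter consists of coordinate subspaces by Step 1, and $s$ is monomial by Step 2. Hence the given decomposition consists of coordinate subspaces too.
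\end{proof}

\begin{proof}[Completion of the proof of Corollary~\ref{cor:gauss}]
Suppose a chisel detects a nontrivial pattern. By \cite[Theorem 5.4 and Proposition 9.1]{BKW}, there is then a nonscalar diagonalizable tuple $Y$ with $N_SY=0$. Its eigenspaces form a Latin decomposition of $S$. For almost every $S$, Theorem~\ref{thm:main}(c) forces $Y$ to be diagonal. Its diagonal entries then satisfy $y_1(i)+y_2(j)+y_3(k)=0$ on the Latin square. Summing over a row shows that $y_1$ is constant, and the same holds for $y_2$ and $y_3$. So $Y$ is scalar, a contradiction.
\end{proof}

\begin{ex}\label{ex:fourier}
Let $S$ have all entries equal to $1$ on the Latin square $i+j+k\equiv0\pmod d$. The discrete Fourier transform makes $S$ diagonal. The Fourier lines therefore form a Latin decomposition that is not a coarsening of the coordinate lines. So ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}(c).
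\end{ex}

\section{Summary}

Chisels read sparsity patterns from the kernel of $N_\Gamma$. After balancing, the rest of its spectrum reveals every admissible Latin pattern with generic entries, including every Latin square of order at least $30$. For such tensors the hidden decomposition is the unique finest Latin one. It is found in polynomially many real-number operations in the smoothed model, and for Latin squares with Gaussian entries. The spectral gaps that we guarantee are exponentially small, so we make no claim of tolerance to substantial noise. Hidden blocks of dimension greater than one, and patterns that cannot be balanced, also lie outside our results.

\begin{thebibliography}{99}

\bibitem{AGLOW} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, \emph{Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing}, Proc. STOC 2018.

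\bibitem{BR} S. Basu and M.-F. Roy, \emph{Divide and conquer roadmap for algebraic sets}, Discrete Comput. Geom. 52 (2014), 278--343.

\bibitem{NF} M. van den Berg, M. Christandl, V. Lysikov, H. Nieuwboer, M. Walter and J. Zuiddam, \emph{Explicit non-free tensors}, arXiv:2503.22650.

\bibitem{BKW} P. A. Brooksbank, M. D. Kassabov and J. B. Wilson, \emph{Detecting sparsity patterns in tensor data}, arXiv:2408.17425, version of January 2026.

\bibitem{BFG} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson, \emph{Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes}, Proc. FOCS 2019.

\bibitem{CEMQ} J. Chizewer, S. Everett, D. Mithal and Y. Qiao, \emph{Random tensor isomorphism under orthogonal and unitary actions}, arXiv:2603.27128.

\bibitem{DK} D. D'Acunto and K. Kurdyka, \emph{Bounds for gradient trajectories and geodesic diameter of real algebraic sets}, Bull. London Math. Soc. 38 (2006), 951--965.

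\bibitem{DHL} D. Dellamonica, P. Haxell, T. {\L}uczak, D. Mubayi, B. Nagle, Y. Person, V. R\"odl, M. Schacht and J. Verstra\"ete, \emph{On even-degree subgraphs of linear hypergraphs}, Combin. Probab. Comput. 21 (2012), 113--127.

\bibitem{Fr} M. Franz, \emph{Moment polytopes of projective $G$-varieties and tensor products of symmetric group representations}, J. Lie Theory 12 (2002), 539--549.

\bibitem{HNW} H. Hirai, H. Nieuwboer and M. Walter, \emph{Interior-point methods on manifolds: theory and applications}, Proc. FOCS 2023; full version arXiv:2303.04771.

\bibitem{JST} O. Janzer, B. Sudakov and I. Tomon, \emph{Regular subgraphs of linear hypergraphs}, arXiv:2208.10457.

\bibitem{KN} G. Kempf and L. Ness, \emph{The length of vectors in representation spaces}, Lecture Notes in Math. 732, Springer, 1979, 233--243.

\bibitem{LW} J. H. van Lint and R. M. Wilson, \emph{A course in combinatorics}, 2nd ed., Cambridge University Press, 2001.

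\bibitem{Mi} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem{Ri} R. W. Richardson, \emph{Conjugacy classes in Lie algebras and algebraic groups}, Ann. of Math. 86 (1967), 1--15.

\bibitem{Sj} R. Sjamaar, \emph{Convexity properties of the moment mapping re-examined}, Adv. Math. 138 (1998), 46--91.

\bibitem{Va} N. Vannieuwenhoven, \emph{A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors}, arXiv:2410.14486.

\end{thebibliography}

\end{document}
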